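# Variance Reduction in Conformal Prediction and the Learnability of Moment Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can reduce the variance of training-conditional coverage if one can learn to predict, from the covariates, whether the conformal score falls below its $(1-\alpha)$-quantile. We ask whether this learning step can be avoided. We assume i.i.d. data, with $n$ labeled and $m$ unlabeled observations, and a fixed score with a continuous distribution. We consider all prediction rules whose sets approach the oracle set and whose marginal coverage exceeds its distribution-free guarantee by $o(n^{-1/2})$. When $m$ and $n$ are of the same order, variance reduction and learning are equivalent. Over any class of distributions, the best reduction is $m/(n+m)$ times the best out-of-sample explained variance, up to constant factors in the sample sizes and a vanishing, dimension-free error. The equivalence can fail when $m\gg n$, and we determine by how much for rules with exact coverage. A learner that knows the covariate distribution can match such a rule with $O(n+m)$ labels, with $O(n/\rho)$ labels if label noise is at least $\rho$, and, up to any fixed tolerance, with $O(n^2\log K)$ labels if there are $K$ classes. For fixed $K$ with $\alpha K$ an integer, $m/n\to\infty$ and $\rho\to0$, the order $\min\{m,n/\rho,n^2\}$ is sharp. An exactly valid rule then removes all first-order variance on a family where, in the worst case, learners with a smaller order of labels explain none of it.

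**Keywords:** training-conditional coverage; side information; semi-supervised learning; lower bounds; Hoeffding decomposition.

## 1 Introduction

Split conformal prediction turns a score function into a prediction set whose marginal coverage is guaranteed for every data distribution (Vovk et al., 2005). Write $Z=(X,Y)$ for an observation and $S=s(X,Y)$ for its score, where $s$ has been fitted on separate data. The method approximates the oracle set
$$
C_{q_\alpha}(x)=\{y:s(x,y)\le q_\alpha\},
$$
where $q_\alpha$ is the $(1-\alpha)$-quantile of $S$. Its coverage given the $n$ calibration points is random, with variance close to $\alpha(1-\alpha)/n$.

Wang, Peng, Liu and Zou (2026) reduce this variance by reweighting the calibration points to match side information. Suppose that $m$ unlabeled covariates are available, and put $\gamma=n/(n+m)$. Their optimal moment function is
$$
h^*_\alpha(X)=\mathbb P(S\le q_\alpha\mid X)-(1-\alpha).
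$$
If $h_\alpha^*$ is learned consistently, the limiting variance falls by $(1-\gamma)\operatorname{Var}\{h^*_\alpha(X)\}$.

This describes one method when there are enough labels to learn $h_\alpha^*$. Side information is most wanted when labels are scarce, and then the covariates may be too complex for such learning. It is not clear that this is a real obstacle. Calibration has to determine a single number, and a number can be much easier to estimate than a function. We therefore study what any prediction rule can gain at a given sample size.

The paper makes three contributions, all for i.i.d. data and a continuously distributed score.

- **Equivalence with learning.** We convert an arbitrary prediction rule into a learner. If the rule approaches the oracle set, is not conservative at order $n^{-1/2}$, and has $m\asymp n$, the learner accounts for its entire variance reduction. We also convert an arbitrary learner into a rule with exact coverage. Both conversions change the sample sizes only by constant factors.
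- **Unlimited unlabeled data and known moments.** For rules with exact coverage and a known covariate distribution, the first conversion needs $O(n/\rho)$ labels under label noise of level at least $\rho$. For a fixed finite label set and a fixed tolerance, $O(n^2)$ labels always suffice. Under a density-ratio condition, there is a similar result for any finite number of bounded moment restrictions.
- **Variance reduction without learning.** We construct a rule with exact coverage that propagates labels within clusters and corrects itself using rare repeated clusters. When $m/n\to\infty$ and $\rho\to0$, it shows that the orders $m$, $n/\rho$ and $n^2$ cannot be improved. Calibration can thus benefit from a structure with about the square root of the number of labels needed to learn it.

### 1.1 Related work

Unlabeled or synthetic data have been used for calibration by Einbinder et al. (2024), Bashari et al. (2025), Chen and Li (2026) and Wang et al. (2026). Prediction-powered inference uses them for estimation (Angelopoulos et al., 2023; van der Laan and van der Laan, 2026). These papers mainly analyze particular constructions. Our main concern is the converse direction.

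The closest earlier result is that of Klaassen (1987), who showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. That statement is asymptotic and does not compare sample sizes. Robins and Ritov (1997) and Mou et al. (2022) show that efficiency bounds cannot be attained uniformly over sufficiently rich classes. Our inequalities hold in finite samples at each distribution separately, so they apply to every class. This includes classes on which $q_\alpha$ is known, where lower bounds for estimating it are vacuous.

The proofs rely on the decomposition of Hoeffding (1948) and Efron and Stein (1981). Our influence estimate resembles the infinitesimal jackknife for bagged statistics (Efron, 2014), and the stabilizing effect of subsample averaging is studied by Soloff et al. (2024). Shifting the conformal level by a mean-zero statistic is related to conformal risk control (Angelopoulos et al., 2024). Repeated covariate values give an $n^2$ threshold for inference on a regression function in Lee and Barber (2021). Dughmi and Pour (2026) study a quadratic gap in a different semi-supervised learning problem.

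Section 2 proves the equivalence. Section 3 treats a known covariate distribution and known moments. Section 4 gives the rule that does not learn. The Supplementary Material contains the proofs.

## 2 Variance Reduction and Learning with Unlabeled Data

### 2.1 Prediction rules and learners

The score function is fixed. The data $\mathcal D$ consist of $Z_1,\dots,Z_n\sim P$ and $X_1^{\mathrm u},\dots,X_m^{\mathrm u}\sim P_X$. These observations and the test point $Z_{n+1}\sim P$ are independent.

A *rule* is any measurable map from $\mathcal D$ and an independent random seed $\xi$ to prediction sets $\widehat C(x)$. It need not threshold the score. Its training-conditional and marginal coverage are
$$
T=\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\mid\mathcal D,\xi\},\qquad c(P)=\mathbb E_PT .
$$
The rule is *exact* if $c(Q)=1-\alpha$ for every distribution $Q$.

We evaluate performance only at distributions $P$ for which the distribution function $F$ of $S$ is continuous. Put
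$$
\psi(Z)=\mathbf 1(S\le q_\alpha)-(1-\alpha),\qquad v=\alpha(1-\alpha),\qquad \alpha_0=\min(\alpha,1-\alpha).
$$
The norm and inner product of $L_2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

A *learner* maps a labeled and an unlabeled sample to a function $\widehat h$. Except in Theorem 4, $\widehat h$ is a function of $x$ alone. The *variance reduction* of a rule and the *explained variance* of a learner are
$$
\mathcal R(P)=v-n\operatorname{Var}_P(T),\qquad \mathcal G(P)=v-\mathbb E_P\|\psi-\widehat h\|^2 .
$$
For functions of $x$, we have $\mathcal G(P)=\operatorname{Var}(h_\alpha^*)-\mathbb E\|\widehat h-h^*_\alpha\|^2$.

Two further quantities describe a rule:
$$
\begin{aligned}
\eta(P)&=\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\,\triangle\,C_{q_\alpha}(X_{n+1})\},\\
\varepsilon(P)&=c(P)-\inf\{c(Q):|dQ/dP-1|\le n^{-1/2}\}.
\end{aligned}
$$
The first is the distance to the oracle set. For a rule that thresholds the score, it equals $\mathbb E|T-(1-\alpha)|$. The second is the excess of marginal coverage over its local worst case. It is zero for exact rules, and at most $c(P)-(1-\alpha)$ for rules with the usual distribution-free guarantee. Split conformal prediction has $\eta=O(n^{-1/2})$ and $\varepsilon\le1/n$.

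### 2.2 From a prediction rule to a learner

The learner measures how the coverage of the rule responds when one unlabeled covariate is moved to $x$.

Let $L=\lceil4/\gamma\rceil$. Use $Ln$ labeled observations as a test sample. Let $\widehat T(\mathcal D)$ be the fraction of this sample that the rule covers when run on $\mathcal D$, averaged over the seed. Next, assign $L$ fresh observations to each of the $n+m$ positions of $\mathcal D$. Let $\overline T$ be the average of $\widehat T$ over all ways of choosing one observation per position. Let $\overline T_j(x)$ be the same average with the $j$th unlabeled position fixed at $x$. Define
$$
\widehat u(x)=\sum_{j=1}^m\{\overline T_j(x)-\overline T\},\qquad
\widehat h(x)=\operatorname{clip}\Big\{-\frac{\widehat u(x)}{1-\gamma}\Big\},\tag{1}
$$
where $\operatorname{clip}$ is the projection onto $[\alpha-1,\alpha]$. This construction treats the rule as a black box and uses no knowledge of $P$.

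**Theorem 1 (A rule yields a learner).** *Let $n,m\ge1$. For every rule, the learner (1) uses at most $10(n+m)$ labeled and $Lm$ unlabeled observations. For every $P$ with continuous $F$,*
$$
\mathcal R(P)\le(1-\gamma)\,\mathcal G(P)+5\eta(P)+8\Big\{\frac{\sqrt n\,\varepsilon(P)}{\gamma}\Big\}^{1/2}+\frac1m .
$$

The asymptotic benchmark is $(1-\gamma)\operatorname{Var}(h_\alpha^*)$. Theorem 1 shows that only the learnable part of this quantity can be realized. It requires no smoothness, symmetry or stability of the rule, and no restriction on the covariates.

**Remark 1 (The terms $\eta$ and $\varepsilon$ are needed).** Suppose that $S$ is uniform on $[0,1]$. The rule $\{y:(s(x,y)+\xi)\bmod1\le1-\alpha\}$, with $\xi$ uniform, is exact and has zero variance, but it does not approach the oracle set. A second rule thresholds at the larger of $1-\alpha+n^{-1/3}$ and the split conformal quantile. It is valid and has $n\operatorname{Var}(T)\to0$, but it overcovers by about $n^{-1/3}$. Neither rule learns anything.

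### 2.3 From a learner to a rule with exact coverage

We first give a general construction, which is used again in Section 4. Let $B=\lceil4/\alpha_0\rceil$, and suppose that
$$
n_0=\lfloor n/(3B)\rfloor\ge1,\qquad m_0=\lfloor m/(3B)\rfloor\ge1 .
$$
A *block* consists of $3n_0$ labeled and $3m_0$ unlabeled observations. Let $\theta$ be a statistic of a block with $|\theta|\le2$.

Append a candidate point $z=(x,y)$ to the labeled data. For each ordering of these $n+1$ points, form $B$ disjoint blocks from consecutive labeled and consecutive unlabeled observations. Let $\theta_1,\dots,\theta_B$ be the values of $\theta$ on these blocks. Let $\Theta(z)$ be the average, over all orderings, of
$$
\frac1B\sum_{b=1}^B\theta_b\,\mathbf 1\{|\theta_j|\le\alpha_0/2\text{ for all }j<b\}.\tag{2}
$$
With $\xi$ uniform on $[0,1]$, define
$$
\widehat C(x)=\Big\{y:\frac{\#\{i:S_i<s(z)\}+\xi\,(1+\#\{i:S_i=s(z)\})}{n+1}\le1-\alpha+\Theta(z)\Big\}.\tag{3}
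$$
Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha$.

**Proposition 1 (Exact coverage from a mean-zero statistic).** *If $\theta$ has mean zero under every distribution, the rule (3) is exact. Let $\overline\psi$ be the mean of $\psi$ over the labeled points of a block. If, in addition, $F$ is continuous and $w^2:=3n_0\,\mathbb E_P(\overline\psi-\theta)^2\le4$, then*
$$
n\operatorname{Var}_P(T)\le w^2+Cn^{-1/6},\qquad\eta(P)\le Cn^{-1/2}.
$$

Given a learner, we obtain $\theta$ by a cyclic form of cross-fitting (Chernozhukov et al., 2018). Divide a block into three equal folds, indexed modulo 3. Let $\widehat h_k$ be the clipped output of the learner on fold $k-1$, averaged over any randomization. Write $P_k$ and $P_k^{\mathrm u}$ for the labeled and unlabeled sample means in fold $k$. Put
$$
\theta=\frac{m_0}{3(n_0+m_0)}\sum_{k=1}^3(P_k\widehat h_k-P_k^{\mathrm u}\widehat h_k).\tag{4}
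$$

**Theorem 2 (A learner yields a rule).** *For every learner that uses $n_0$ labeled and $m_0$ unlabeled observations, the rule given by (3) and (4) is exact. For every $P$ with continuous $F$,*
$$
\mathcal R(P)\ge(1-\gamma)\,\mathcal G(P)-Cn^{-1/6},\qquad\eta(P)\le Cn^{-1/2}.
$$

### 2.4 The optimal reduction over a class

Let $\mathcal P$ be any class of distributions with continuous score distributions. It may depend on $n$. Define
$$
\mathcal G^*(n,m)=\sup_{\text{learners}}\ \inf_{P\in\mathcal P}\mathcal G(P),\qquad
\mathcal R^*(n,m)=\sup_{\text{rules}}\ \inf_{P\in\mathcal P}\mathcal R(P),
$$
at the indicated sample sizes. The second supremum is over rules that satisfy $c(Q)\ge1-\alpha$ for all $Q$, and that satisfy $c(P)\le1-\alpha+1/n$ and $\eta(P)\le n^{-1/4}$ on $\mathcal P$. Theorems 1 and 2 give the following result directly.

**Corollary 1 (Equivalence).** *Suppose that $1/c_0\le m/n\le c_0$. There is an integer $C$, depending only on $\alpha$ and $c_0$, such that for every $n\ge C$ and every class $\mathcal P$,*
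$$
(1-\gamma)\,\mathcal G^*(\lfloor n/C\rfloor,\lfloor m/C\rfloor)-Cn^{-1/6}
\ \le\ \mathcal R^*(n,m)\ \le\
(1-\gamma)\,\mathcal G^*(Cn,Cm)+Cn^{-1/4}.
$$

Lower bounds for learning are therefore also lower bounds for conformal calibration.

As an illustration, let $X$ be uniform on $\{-1,1\}^p$, and let $\chi_A(X)=\prod_{j\in A}X_j$ for an unknown set $A$ of size $k$, where $1\le k<p$. Let $Y=S$ be uniform on $(0,1-\alpha)$ with conditional probability $1-\alpha+\alpha_0\chi_A(X)$, and uniform on $(1-\alpha,1)$ otherwise. Then $q_\alpha=1-\alpha$ for every $A$, and the asymptotic benchmark is $(1-\gamma)\alpha_0^2$. With $m\asymp n\to\infty$, the benchmark is attained if $n\gg\log\binom pk$. If $n\ll\log\binom pk$, then $\mathcal R^*\to0$, even though the quantile is known throughout the class. Section S1.4 verifies both statements.

## 3 Known Covariate Distributions and Known Moments

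### 3.1 A known covariate distribution

The number of labels in Theorem 1 grows with $m$. To obtain bounds that do not, suppose that $P_X$ is known to both the rule and the learner. Exactness and $\varepsilon(P)$ now refer only to distributions $Q$ with $Q_X=P_X$. A rule with $m$ unlabeled observations is a special case, since these observations can be regarded as part of its seed.

**Theorem 3 (Label noise and finite label sets).** *Suppose that $P_X$ is known.*

*(a) Let $\nu(\cdot\mid x)$ be a given conditional distribution, and let $\rho\in(0,1]$. For every rule there is a learner with at most $10n/\rho$ labels such that*
$$
\mathcal R(P)\le\mathcal G(P)+4\eta(P)+\frac{16}\rho\{\sqrt n\,\varepsilon(P)\}^{1/2}+\frac1n
$$
*whenever $F$ is continuous and $P(Y\in\cdot\mid X)\ge\rho\,\nu(\cdot\mid X)$ almost surely.*

*(b) Suppose that $Y$ takes $K<\infty$ values, and let $\delta\in(0,1)$. For every exact rule there is a learner with at most $Cn^2\log(2K)/\delta^2$ labels such that, whenever $F$ is continuous,*
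$$
\mathcal R(P)\le\mathcal G(P)+2\eta(P)+\delta .
$$

The condition in (a) says that each label is drawn from $\nu$ with probability at least $\rho$. For example, it holds if each of $K$ classes has conditional probability at least $\rho/K$. For fixed $\rho$, variance reduction thus implies learning from $O(n)$ labels, however many unlabeled observations are available.

### 3.2 Known moments

Now let $H(Z)$ be a bounded vector of moment functions, of any finite dimension, with $\mathbb E_PH=0$. These functions may involve the response. There are no unlabeled data, and exactness refers to all $Q$ with $\mathbb E_QH=0$.

**Theorem 4 (Known moments).** *Let $\nu$ be a given finite measure, and let $\rho\in(0,1]$. For every exact rule there is a learner with at most $10n/\rho$ labels, whose output is a linear combination of the coordinates of $H$, such that*
$$
\mathcal R(P)\le\mathcal G(P)+6\eta(P)^{1/2}+1/n
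$$
*whenever $\mathbb E_PH=0$, $F$ is continuous, $\rho\le dP/d\nu\le1$, and $\mathcal R(P)\ge0$.*

The number of restrictions does not enter the bound. Under these conditions, a long list of restrictions is worth no more than a single combination that can be selected from the data.

## 4 Variance Reduction without Learning

### 4.1 Label propagation with an exact correction

Let $\kappa(x)\in\{1,\dots,d\}$ be a given clustering of the covariates. For example, a cluster may consist of the paraphrases of one question. Labels are expected to agree within a cluster, while scores may vary. Learning the labels takes order $d$ observations. Labeled pairs from a common cluster, which reveal disagreements, appear after order $\sqrt d$ observations.

Fix a pilot threshold $q_0$, obtained from the training data, and a group size $g\ge2$. A block contains $N=3(n_0+m_0)$ covariates. Suppose that $G=\lfloor N/g\rfloor-d\ge1$, and put $f=Gg/N$. Define $\theta$ as follows.

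- Put the $N$ covariates in uniformly random order. Using only their cluster indices in this order, form $G$ disjoint groups of size $g$, each inside one cluster. This is possible because each cluster leaves fewer than $g$ points over.
- For labeled $i$ and any $j$ in its group, let $I_{ij}=\mathbf 1\{s(X_j,Y_i)\le q_0\}$. Put
$$
a_i=I_{ii}-\frac1{g-1}\sum_{j\ne i}I_{ij},
$$
where the sum is over the group of $i$. Put $a_i=0$ if $i$ is in no group.
- Call a group *checked* if it has at least two labeled points, and let $M$ be the number of checked groups. In each checked group, average $I_{jj}-I_{ij}$ over ordered pairs of distinct labeled points. Let $\widehat\mu$ be the mean of these $M$ averages, with $\widehat\mu=0$ if $M=0$.
- The probability $\pi=\mathbb P(M>0)$ depends only on $n_0,m_0,g$ and $G$. Let $\theta$ be the average, over the random order, of
$$
\frac{\pi}{3n_0}\sum_{i\text{ labeled}}a_i-f\widehat\mu .\tag{5}
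$$

The first term in (5) replaces observed coverage indicators by propagated ones. The second removes the bias caused by disagreeing labels, and it is identically zero when labels agree.

### 4.2 Coverage, variance and sharpness

Let $\omega=\mathbb P(Y\ne Y')$, where $Z\sim P$ and $Z'$ is a conditionally independent draw from the cluster of $Z$.

**Theorem 5 (Removal of within-cluster variance).** *The rule given by (3) and (5) is exact, whether or not labels agree within clusters. Consider a sequence of problems with $n\to\infty$, fixed $\alpha$, continuous $F$, $F(q_0)\to1-\alpha$ and $g\to\infty$. If*
$$
\max(n,d)=o(m/g),\qquad m/g=o\big(\min\{n^2,n/\omega\}\big),
$$
*then $\eta(P)=O(n^{-1/2})$ and*
$$
n\operatorname{Var}(T)\le\operatorname{Var}\big[\mathbb E\{\psi(Z)\mid\kappa(X)\}\big]+o(1).
$$

A suitable $g$ exists whenever $\max(n,d)=o(\min\{m,n^2,n/\omega\})$. In particular, almost all clusters may contain no labeled point.

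**Corollary 2 (Sharpness of the label bounds).** *Fix $K$ with $\alpha K$ an integer. Suppose that $m/n\to\infty$, $\rho\to0$, and*
$$
\ell=o\big(\min\{m,\ n/\rho,\ n^2\}\big).
$$
*There are classes $\mathcal P_n$ of $K$-class problems, each with a common $P_X$, continuous $F$, and all conditional class probabilities at least $\rho/K$, with the following properties.*

1. *Some exact rule has $\sup_{P\in\mathcal P_n}\{n\operatorname{Var}_P(T)+\eta(P)\}\to0$.*
2. *Every learner with $\ell$ labels has $\inf_{P\in\mathcal P_n}\mathcal G(P)\le o(1)$, even if it knows $P_X$.*

Theorems 1 and 3 show that order $\min\{n+m,\,n/\rho,\,n^2\}$ labels suffice to match an exact rule that approaches the oracle set, for fixed $K$ and a fixed tolerance. Corollary 2 shows that no smaller order suffices in its regime.

## 5 Concluding Remarks

When unlabeled data are comparable in number to the labels, or when labels are noisy, the rules considered here can reduce the variance of coverage only to the extent that a moment function can be learned. With abundant unlabeled data and nearly noiseless labels, it can be enough to check a structure. For exact rules and a fixed finite label set, the saving in labels is at most quadratic.

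Several questions remain. We have not determined the best constant factors in the sample sizes. The quadratic bound is proved only for exact coverage and finitely many labels. Rules that overcover at order $n^{-1/2}$ are outside the equivalence. Finally, our constructions use complete averages over resamples, and we have not studied Monte Carlo versions or their numerical performance.

# Supplementary Material

## S1 Proofs

Write $I=\mathbf 1(S\le q_\alpha)$ and $\tau=1-\gamma$, and let $\|\cdot\|_1$ be the norm of $L_1(P)$.

A bounded function $\Phi$ of independent coordinates has an orthogonal Hoeffding decomposition $\Phi=\sum_A\Phi_A$. The term $\Phi_A$ depends only on the coordinates in $A$ and integrates to zero in each of them. Put $V_2(\Phi)=\sum_{|A|\ge2}\mathbb E\Phi_A^2$.

### S1.1 Recovery of influence functions

**Lemma 1.** *Let $\mathcal J$ be a set of $k$ coordinates of $\Phi$ with a common law $\mu$. Draw $L\ge4$ independent copies of every coordinate. Let $\overline\Phi$ be the average of $\Phi$ over all choices of one copy per coordinate, and let $\overline\Phi_j(w)$ be this average with coordinate $j$ fixed at $w$. Put*
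$$
\phi(w)=\sum_{j\in\mathcal J}\Phi_{\{j\}}(w),\qquad
\widehat\phi(w)=\sum_{j\in\mathcal J}\{\overline\Phi_j(w)-\overline\Phi\}.
$$
*Then $\mathbb E\widehat\phi=\phi$ and, in $L_2(\mu)$,*
$$
\|\phi\|^2\le k\sum_{j\in\mathcal J}\mathbb E\Phi_{\{j\}}^2,\qquad
\mathbb E\|\widehat\phi-\phi\|^2\le\frac{2kV_2(\Phi)+\operatorname{Var}\Phi}L,\qquad
\mathbb E\|\widehat\phi\|^2\le2k\operatorname{Var}\Phi .
$$

*Proof.* The first bound is the Cauchy–Schwarz inequality. Let $\overline\Phi_A$ and $\overline\Phi_{A,j}(w)$ be the corresponding averages of $\Phi_A$. Terms with $j\notin A$ cancel in $\overline\Phi_j-\overline\Phi$. Therefore
$$
\widehat\phi(w)-\phi(w)=\sum_{A'\ne\varnothing}\ \sum_{j\in\mathcal J\setminus A'}\overline\Phi_{A'\cup\{j\},j}(w)\ -\ \sum_A|A\cap\mathcal J|\,\overline\Phi_A .
$$
Both sums have mean zero over the copies. They are orthogonal, since the first integrates to zero in $w$ and the second does not depend on $w$.

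Averaging a Hoeffding term over the copies of one of its coordinates divides its second moment by $L$. Terms with different sets $A'$ are orthogonal. By the Cauchy–Schwarz inequality in $j$, the first sum has second moment at most
$$
k\sum_{|A|\ge2}|A|L^{1-|A|}\,\mathbb E\Phi_A^2\le\frac{2k}LV_2(\Phi).
$$
The second sum has second moment at most $\sum_A|A|^2L^{-|A|}\mathbb E\Phi_A^2\le\operatorname{Var}(\Phi)/L$. This proves the second bound. Adding the first two bounds gives the third. ∎

For Theorems 1, 3 and 4, let $e(\mathcal D;z)\in[0,1]$ be the probability, over the seed, that $y\in\widehat C(x)$. Averaging over the seed leaves $c$, $\eta$ and $\varepsilon$ unchanged and does not increase the variance of coverage. In those proofs we may therefore take $T=\int e(\mathcal D;z)\,dP(z)$. Define
$$
\begin{gathered}
a(z)=\sum_{i=1}^n\{\mathbb E(T\mid Z_i=z)-c(P)\},\qquad
u(x)=\sum_{j=1}^m\{\mathbb E(T\mid X_j^{\mathrm u}=x)-c(P)\},\\
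\bar e(z)=\mathbb E\,e(\mathcal D;z).
\end{gathered}
$$
These functions are defined at every point by integrating out the other coordinates. We have $\|\bar e-I\|_1=\eta$. Lemma 1 gives
$$
n\operatorname{Var}T\ge\|a\|^2+\frac nm\|u\|^2+nV_2(T).\tag{6}
$$
In the settings of Section 3 we put $m=0$, $u=0$ and $\gamma=1$, and omit the middle term.

**Lemma 2.** *Suppose that $n\operatorname{Var}T\le5/4$ and $\sqrt n\,\varepsilon\le1$. Let $|b|\le2$, $\|b\|\le1$ and $\mathbb Eb=0$. If $P_X$ is known, suppose also that $\mathbb E(b\mid X)=0$. Then*
$$
\langle a+u+\bar e,b\rangle\le4(\sqrt n\,\varepsilon/\gamma)^{1/2}.
$$

*Proof.* Let $0<\lambda\le1/2$ and $t=\lambda/\sqrt{n+m}$. The distribution $dQ=(1-tb)\,dP$ is allowed in the definition of $\varepsilon$. With $b_X=\mathbb E(b\mid X)$, the likelihood ratio of $\mathcal D$ is
$$
\Lambda=\prod_i\{1-tb(Z_i)\}\prod_j\{1-tb_X(X_j^{\mathrm u})\}.
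$$
Expanding the product gives
$$
V_2(\Lambda)\le\exp(\lambda^2)-1-\lambda^2\le\lambda^4,\qquad \operatorname{Var}\Lambda\le4\lambda^2 .
$$
Since $|\int eb\,dP|\le1$, the Cauchy–Schwarz inequality gives
$$
c(Q)=\mathbb E(\Lambda T)-t\,\mathbb E\Big(\Lambda\int eb\,dP\Big)
\le c(P)-t\langle a+u+\bar e,b\rangle+\lambda^2(\operatorname{Var}T)^{1/2}+2t\lambda .
$$
As $c(Q)\ge c(P)-\varepsilon$, the inner product is at most $\gamma^{-1/2}(\sqrt n\,\varepsilon/\lambda+4\lambda)$. Take $\lambda=(\sqrt n\,\varepsilon)^{1/2}/2$, or let $\lambda\downarrow0$ if $\varepsilon=0$. ∎

**Lemma 3.** *For any $\zeta,g\in L_2(P)$,*
$$
\|\psi-\zeta-g\|^2\ge\|\psi-\operatorname{clip}g\|^2-2\|\zeta\|_1 .
$$

*Proof.* Clipping is a contraction and fixes $\psi$. Hence
$$
|\psi-\zeta-g|\ge|\operatorname{clip}(\psi-\zeta)-\operatorname{clip}g|,\qquad|\operatorname{clip}(\psi-\zeta)-\psi|\le|\zeta| .
$$
The claim follows because squaring is $2$-Lipschitz on $[-1,1]$. ∎

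A clipped learner has $\mathcal G\ge-1$, and every rule has $\mathcal R\le1/4$. Theorems 1 and 3 are therefore trivial unless $n\operatorname{Var}T\le5/4$ and $\sqrt n\,\varepsilon\le1$. We assume both inequalities in their proofs.

### S1.2 From a rule to a learner (Theorem 1)

The learner uses $2Ln\le10(n+m)$ labels. Let $P'$ be the empirical law of its test sample. Then
$$
\widehat T=T+\Xi+(P'-P)I,\qquad \Xi=(P'-P)\{e(\mathcal D;\cdot)-I\},\qquad\mathbb E\Xi^2\le\frac\eta{Ln}.
$$
The map $\Phi\mapsto\widehat\phi$ in Lemma 1 is linear and sends constants to zero. The image of $\Xi$ has mean zero over the test sample. Apply Lemma 1 to $T$, and apply it to $\Xi$ conditionally on the test sample. This gives $\mathbb E\widehat u=u$ and
$$
\mathbb E\|\widehat u-u\|^2\le\frac{2mV_2(T)+\operatorname{Var}T}L+\frac{2m\eta}{Ln}.\tag{7}
$$
Put $h=-u/\tau$ and $g=-\widehat u/\tau$, so that $\widehat h=\operatorname{clip}g$. Since $Ln\ge4(n+m)$,
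$$
\tau\,\mathbb E\|g-h\|^2\le nV_2(T)+\eta+1/m .\tag{8}
$$

Let $\zeta=a+u+\psi$. Expanding the squares, with $n/m=(1-\tau)/\tau$, gives
$$
\|a\|^2+\frac nm\|u\|^2=(1-\tau)\|\psi-\zeta\|^2+\tau\|\psi-\zeta-h\|^2 .
$$
Combine this identity with (6), (8) and $\mathbb Eg=h$. Then apply Lemma 3 twice, once with the zero function in place of $g$:
$$
\begin{aligned}
n\operatorname{Var}T+\eta+1/m&\ge(1-\tau)\|\psi-\zeta\|^2+\tau\,\mathbb E\|\psi-\zeta-g\|^2\\
&\ge v-\tau\mathcal G-2\|\zeta\|_1 .
\end{aligned}
$$

It remains to bound $\zeta$. The function $r=a+u+\bar e-c(P)$ has mean zero, and
$$
\zeta=r+(I-\bar e)+\{c(P)-(1-\alpha)\}.
$$
Thus $\|\zeta\|_1\le\|r\|_1+2\eta$. Lemma 2 with $b=\operatorname{sign}r-\mathbb E\operatorname{sign}r$ gives $\|r\|_1\le4(\sqrt n\,\varepsilon/\gamma)^{1/2}$. The theorem follows. ∎

### S1.3 Exact coverage from a mean-zero statistic (Proposition 1)

*Coverage.* At most one term retained in (2) exceeds $\alpha_0/2$ in absolute value. Hence $|\Theta|\le\alpha_0/2+2/B\le\alpha_0$. At $z=Z_{n+1}$ the blocks are independent, so $\mathbb E\Theta=0$.

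Condition on the unlabeled data and on the multiset of the $n+1$ labeled points. Then $\Theta$ is fixed, and the smoothed rank in (3) is uniform on $[0,1]$. Since $1-\alpha+\Theta\in[0,1]$, marginal coverage is $1-\alpha+\mathbb E\Theta=1-\alpha$.

*Dependence of $\Theta$ on the test point.* The condition $w\le2$ gives $\mathbb E\theta^2\le C/n$, and so $\mathbb P(|\theta|>\alpha_0/2)\le C/n$. Let $\Theta_0$ be defined as $\Theta$ but without the indicators in (2). Independence of the blocks and Jensen's inequality give
$$
\mathbb E(\Theta-\Theta_0)^2\le C/n^2.\tag{9}
$$
Given the unlabeled data, $\Theta_0$ is a U-statistic of order $3n_0\le(n+1)/2$ in the labeled points. Its symmetrized kernel has second moment at most $\mathbb E\theta^2$, on average over the unlabeled data.

The degree-$j$ part of this U-statistic has variance $\binom{3n_0}j/\binom{n+1}j\le2^{-j}$ times that of the degree-$j$ part of the kernel. A fraction $j/(n+1)$ of it involves $Z_{n+1}$. Together with (9), this gives $\mathbb E\operatorname{Var}(\Theta\mid\mathcal D)\le C/n^2$. Therefore
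$$
\lambda:=\operatorname{Var}(\Theta\mid\mathcal D)^{1/3}\quad\text{satisfies}\quad(\mathbb E\lambda^2)^{1/2}\le Cn^{-2/3}.\tag{10}
$$

*The leading term.* Let $\overline\psi_k$ be the mean of $\psi(Z_1),\dots,\psi(Z_k)$, and put $\Delta=\mathbb E(\Theta\mid\mathcal D)-\overline\psi_n$. The variable $\Theta_0-\overline\psi_{n+1}$ is an average, over orderings, of means of $B$ independent copies of $\theta-\overline\psi$. Its second moment is at most $w^2/(3Bn_0)$. By (9) and Jensen's inequality,
$$
(\mathbb E\Delta^2)^{1/2}\le w/\sqrt n+C/n.\tag{11}
$$

*Comparison with the oracle set.* Let $F_n$ be the empirical distribution function of the uniform variables $F(S_1),\dots,F(S_n)$, and let $t_0=1-\alpha$. Apply Bernstein's inequality on a grid of mesh $1/n$ and use monotonicity. With probability at least $1-n^{-2}$, for all $t\in[0,1]$,
$$
|F_n(t)-t-\overline\psi_n|\le C\Big(\frac{|t-t_0|\log n}n\Big)^{1/2}+\frac{C\log n}n\le\beta|t-t_0|+Cn^{-2/3},
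$$
where $\beta=n^{-1/6}$. Enlarging $C$ handles small $n$, so we may assume $\beta\le1/2$.

Work on this event, and put $U=F(S_{n+1})-t_0$. The smoothed rank in (3) is within $1/(n+1)$ of $F_n(t_0+U)$. By Chebyshev's inequality, $|\Theta-\mathbb E(\Theta\mid\mathcal D)|\le\lambda$ outside a set of test points of probability at most $\lambda$.

Outside that set, the coverage indicator can differ from $\mathbf 1(U\le\Delta)$ only if $|U-\Delta|\le\beta|U|+\lambda+Cn^{-2/3}$. This implies
$$
|U-\Delta|\le2\beta|\Delta|+2\lambda+Cn^{-2/3}.
$$
The variable $U$ is uniform on an interval of length one, and the oracle set covers when $U\le0$. Given $(\mathcal D,\xi)$, the probability of the symmetric difference with the oracle set is therefore at most
$$
(1+4\beta)|\Delta|+5\lambda+Cn^{-2/3}.
$$
Off the Bernstein event it is at most one. By (10) and (11), its $L_2$ norm is at most $w/\sqrt n+Cn^{-2/3}$. This conditional probability has mean $\eta$ and dominates $|T-(1-\alpha)|$. Both claims follow. ∎

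### S1.4 From a learner to a rule (Theorem 2) and the illustration

*Proof of Theorem 2.* Clipping and averaging over randomization do not decrease $\mathcal G$. The statistic (4) satisfies $|\theta|\le1$. It has mean zero under every distribution, because $\widehat h_k$ is independent of fold $k$.

Put $\tau_0=m_0/(n_0+m_0)$. Then $\overline\psi-\theta=\frac13\sum_kD_k$, where
$$
D_k=P_k(\psi-\tau_0\widehat h_k)+\tau_0P_k^{\mathrm u}\widehat h_k .
$$
The variable $D_{k+1}$ has mean zero given folds $k-1$ and $k$, which determine $D_k$. Every pair of indices is consecutive modulo 3, so the three terms are uncorrelated. Moreover,
$$
n_0\,\mathbb E(D_k^2\mid\widehat h_k)=(1-\tau_0)v+\tau_0\operatorname{Var}_P(\psi-\widehat h_k).
$$
Hence $w^2\le v-\tau_0\mathcal G$, and $w^2\le1$ by clipping. Since $|\tau_0-\tau|\le C/n$, Proposition 1 proves the theorem. ∎

*The illustration in Section 2.4.* Let $J=\binom pk$, and let $A$ be uniformly distributed. A sample with $\ell$ labels has mutual information at most $\ell\log2$ with $A$.

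For a clipped learner, Bessel's inequality gives $\sum_A\langle\widehat h,\chi_A\rangle^2\le1$. We may therefore guess each set $A$ with probability $\langle\widehat h,\chi_A\rangle^2$. Fano's inequality then gives
$$
\mathbb E\langle\widehat h,\chi_A\rangle^2\le(\ell+1)\log2/\log J .
$$
Since $\mathcal G\le2\alpha_0\,\mathbb E|\langle\widehat h,\chi_A\rangle|$, we have $\mathcal G^*\to0$ when $\ell=o(\log J)$.

If $\ell/\log J\to\infty$, choose the $\chi_A$ with the largest sample mean of $\psi\chi_A$. By Hoeffding's inequality and a union bound, this choice is correct with probability tending to one. Thus $\mathcal G^*\to\alpha_0^2$. Corollary 1 gives both statements.

### S1.5 Known covariate distribution and known moments (Theorems 3 and 4)

Put $\varphi=a+\bar e-(1-\alpha)$. Marginal coverage is a polynomial along line segments, and the product rule gives
$$
\frac d{dt}\,c\{P+t(Q-P)\}\Big|_{t=0}=\int\varphi\,d(Q-P).\tag{12}
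$$

For Theorems 3(a) and 4, take $L=\lceil4/\rho\rceil$. Construct $\widehat a(z)$ as $\widehat u$ in (1), but using the $n$ labeled positions. Let $\widehat e(z)$ be the average of $e(\cdot\,;z)$ over the same choices of one observation per position. This requires $2Ln\le10n/\rho$ labels.

The bound (7) holds for $\widehat a$ with $n$ in place of $m$. Also,
$$
\mathbb E\|\widehat e-\bar e\|^2\le L^{-1}\int\operatorname{Var}\{e(\mathcal D;z)\}\,dP(z)\le\eta/L .
$$
Thus $\widehat\varphi=\widehat a+\widehat e-(1-\alpha)$ is unbiased for $\varphi$, and
$$
\mathbb E\|\widehat\varphi-\varphi\|^2\le\rho\Big\{nV_2(T)+\frac12\operatorname{Var}T+\frac32\eta\Big\}.\tag{13}
$$

*Proof of Theorem 3(a).* Write $\varphi=h+r$, where $h=\mathbb E(\varphi\mid X)$. Lemma 2 with $b=\operatorname{sign}r-\mathbb E(\operatorname{sign}r\mid X)$ gives $\|r\|_1\le4(\sqrt n\,\varepsilon)^{1/2}$.

For a function $\phi(z)$, put $\nu\phi(x)=\int\phi(x,y)\,\nu(dy\mid x)$. The noise condition and Jensen's inequality give
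$$
\|\nu\phi\|_1\le\|\phi\|_1/\rho,\qquad\|\nu\phi\|^2\le\|\phi\|^2/\rho .
$$
The learner is $\widehat h=\operatorname{clip}(\nu\widehat\varphi)$.

Let $\zeta=r+I-\bar e$, so that $a=-(\psi-\zeta-h)$. The function $\nu\widehat\varphi-\nu r=h+\nu(\widehat\varphi-\varphi)$ is unbiased for $h$. By (6) and (13),
$$
\mathbb E\|\psi-(\zeta-\nu r)-\nu\widehat\varphi\|^2\le n\operatorname{Var}T+\frac1n+\frac32\eta .
$$
Lemma 3 and the bound $\|\zeta-\nu r\|_1\le\eta+2\|r\|_1/\rho$ complete the proof. ∎

*Proof of Theorem 3(b).* Again let $h=\mathbb E(\varphi\mid X)$. Fix a label $y$ and a measurable set $A$ of covariates. Obtain $Q$ from $P$ by changing the label to $y$ on $A$. Exactness and (12) give $\int_A\{\varphi(x,y)-h(x)\}\,dP_X=0$. Hence, for almost every $x$, we have $\varphi(x,y)=h(x)$ for all $y$.

Let $\mathcal D^z$ be $\mathcal D$ with a uniformly chosen position replaced by $z$. With fresh labeled points $Z'_1,\dots,Z_n'$, put
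$$
W(z)=\frac1{n+1}\Big\{e(\mathcal D;z)+\sum_{t=1}^ne(\mathcal D^z;Z_t')\Big\}\in[0,1].
$$
Then $(n+1)\{\mathbb EW(x,y)-(1-\alpha)\}=h(x)$ for every $y$.

Let $\sigma^2(z)=\operatorname{Var}W(z)$ and $\sigma_*(x)=\min_y\sigma(x,y)$. If $z\sim P$, then $\mathcal D^z$ has the law of $\mathcal D$. Therefore
$$
\|\sigma_*\|^2\le\|\sigma\|^2\le2\Big(\operatorname{Var}T+\frac1{4n}\Big)+\frac1{2(n+1)^2}\le\frac4n .
$$

Take $L\ge2$ independent copies of the function $W$, using $2nL$ labels. At each $x$, select the label $\widehat y$ with the smallest sample standard deviation $\widehat\sigma(x,y)$. Put
$$
g(x)=(n+1)\{\overline W(x,\widehat y)-(1-\alpha)\},\qquad\widehat h=\operatorname{clip}g,
$$
where $\overline W$ is the sample mean.

For i.i.d. variables in $[0,1]$ and $t>0$, Theorems 4 and 10 of Maurer and Pontil (2009) give, with probability at least $1-5\exp(-t)$,
$$
|\overline W-\mathbb EW|\le\widehat\sigma\sqrt{\frac{2t}L}+\frac{7t}{3(L-1)},\qquad
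\widehat\sigma\le\sigma+\sqrt{\frac{2t}{L-1}} .
$$
By a union bound over the labels, with probability at least $1-5K\exp(-t)$,
$$
|g(x)-h(x)|\le Cn\{\sigma_*(x)\sqrt{t/L}+t/L\}.
$$
Integrating this tail bound, and then integrating over $x$, gives
$$
\mathbb E\|g-h\|^2\le C(\lambda+\lambda^2),\qquad\lambda=n\log(2K)/L .
$$
Choose $L$ of order $n\log(2K)/\delta^2$ so that $\mathbb E\|g-h\|\le\delta/2$. Lemma 3 with $\zeta=I-\bar e+h-g$ now gives
$$
n\operatorname{Var}T\ge\|a\|^2=\mathbb E\|\psi-\zeta-g\|^2\ge\mathbb E\|\psi-\widehat h\|^2-2\eta-\delta .\qquad∎
$$

*Proof of Theorem 4.* Let $r$ be the residual of $\varphi$ after projection in $L_2(P)$ onto the span of $H$. It is bounded and has mean zero. For small $t$, the distribution $(1+tr)\,dP$ satisfies the restrictions. Exactness and (12) give $\|r\|^2=\langle\varphi,r\rangle=0$. Thus $\varphi$ lies in the span of $H$.

Let $\widehat h$ be the projection of $\widehat\varphi$ onto this span in $L_2(\nu)$. It is unbiased for $\varphi$, and the density bounds give $\|\widehat h-\varphi\|^2\le\|\widehat\varphi-\varphi\|^2/\rho$. By (6) and (13),
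$$
\mathbb E\|\bar e-(1-\alpha)-\widehat h\|^2=\|a\|^2+\mathbb E\|\widehat h-\varphi\|^2\le\Big(n+\frac12\Big)\operatorname{Var}T+\frac32\eta .
$$
We have $n\operatorname{Var}T\le1/4$ and $\|I-\bar e\|^2\le\eta\le1$. The triangle inequality therefore gives $\mathbb E\|\psi-\widehat h\|^2\le n\operatorname{Var}T+1/n+6\sqrt\eta$. ∎

### S1.6 Label propagation (Theorem 5)

Give the unlabeled points of a block their unobserved responses, so that $I_{ij}$ and $a_i$ are defined for all points. After the random ordering, the $N$ pairs form an i.i.d. sequence. The labeled positions form an independent uniform subset $\mathcal L$ of size $n'=3n_0$.

*Coverage.* Condition on the sequence. Let $\mu$ and $\mu_2$ be the means of $\delta_{ij}=I_{jj}-I_{ij}$ and of $\delta_{ij}^2$ over all ordered pairs of distinct points in a common group. Summing within groups gives $N^{-1}\sum_ia_i=f\mu$. The first term in (5) therefore has conditional mean $\pi f\mu$.

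Given $M\ge1$, the checked groups form a uniform subset of $M$ groups. Choose one labeled ordered pair at random in each. Given the checked groups, these pairs are independent and uniform within their groups. The statistic $\widehat\mu$ is the conditional expectation, given $\mathcal L$, of the average of their values $\delta_{ij}$. Sampling groups without replacement does not increase variance, so
$$
\mathbb E(\widehat\mu\mid M)=\mu,\qquad\operatorname{Var}(\widehat\mu\mid M)\le\mu_2/M .\tag{14}
$$
Thus $\mathbb E\widehat\mu=\pi\mu$, and (5) has mean zero. It is bounded by 2, so Proposition 1 shows that the rule is exact.

*The correction term.* Put $D=m/g$. The assumptions give $G\asymp D$, $f\to1$, $n'g/N\to0$ and $\omega\to0$. A given group contains exactly two labeled points with probability $\{1+o(1)\}(n'g/N)^2/2$. Hence $\mathbb EM\ge n^2/(CD)\to\infty$.

Multivariate hypergeometric counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}M\le\mathbb EM$. Chebyshev's inequality gives $\pi\to1$ and $\mathbb E\{1/\max(M,1)\}\le6/\mathbb EM$.

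We have $\delta_{ij}=0$ unless $Y_i\ne Y_j$. The groups depend only on the cluster indices, so $\mathbb E(f\mu_2)\le\omega$. Using (14) and $\mu^2\le\mu_2$, we obtain
$$
\mathbb E\{f^2(\widehat\mu-\pi\mu)^2\}\le\omega\,\mathbb E\frac1{\max(M,1)}\le\frac{C\omega D}{n^2}=o(1/n).\tag{15}
$$

*The main term.* Put $b_i=\psi(Z_i)-\pi a_i$. Before averaging over the random order,
$$
\overline\psi-\theta=\Big(\frac1{n'}\sum_{i\in\mathcal L}b_i-\frac1N\sum_{i=1}^Nb_i\Big)+\frac1N\sum_{i=1}^N\psi(Z_i)+f(\widehat\mu-\pi\mu).\tag{16}
$$
The middle term has second moment $v/N=o(1/n)$. By simple random sampling, the first term has second moment at most $|b|_N^2/n'$, where $|b|_N^2=\mathbb E(N^{-1}\sum_ib_i^2)$.

Let $t_i=I(Z_i)-I_{ii}$. For a grouped point $i$,
$$
b_i=\frac1{g-1}\sum_{j\ne i}\psi(Z_j)+t_i-\frac1{g-1}\sum_{j\ne i}(t_j+\delta_{ij})+(1-\pi)a_i .
$$
Given the cluster indices, the first average has mean $\psi_\kappa(X_i):=\mathbb E\{\psi\mid\kappa(X_i)\}$ and variance at most $1/(g-1)$. Ungrouped points make up a fraction $1-f$ of the block and have $|b_i|\le1$. Consequently,
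$$
\begin{aligned}
|b|_N&\le\|\psi_\kappa\|+(g-1)^{-1/2}+2|F(q_0)-(1-\alpha)|^{1/2}+\sqrt\omega+(1-\pi)+\sqrt{1-f}\\
&=\|\psi_\kappa\|+o(1).
\end{aligned}
$$
By (15), (16) and Jensen's inequality, $w\le\|\psi_\kappa\|+o(1)$. Proposition 1 completes the proof. ∎

### S1.7 Sharpness of the label bounds (Corollary 2)

Choose $d$ with $\max(n,\ell)=o(d)$ and $d=o(\min\{m,n/\rho,n^2\})$. Let $X=(\kappa,W)$, where $\kappa$ is uniform on $\{1,\dots,d\}$ and $W$ is independent and uniform on $[0,1)$. The labels are $0,\dots,K-1$, and the score is
$$
s(X,y)=(W+y/K)\bmod1 .
$$
For each map $\phi$ from clusters to labels, define $P_\phi$ as follows. The label is $\phi(\kappa)$ with probability $1-\rho$, and it is drawn uniformly otherwise. Let $\mathcal P_n$ consist of all the $P_\phi$. Every conditional class probability is at least $\rho/K$.

Under each $P_\phi$, the score is uniform and independent of $\kappa$. Thus $\psi_\kappa=0$, and $\omega\le2\rho$. Take $q_0=1-\alpha$, and choose $g$ so that $d=o(m/g)$ and $m/g=o(\min\{m,n/\rho,n^2\})$. Theorem 5 applies along every sequence of maps $\phi$, which proves the first claim.

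For the second claim, draw $\phi$ uniformly at random. With probability at least $1-\ell/d$, the cluster of the test point contains none of the learner's labeled points. On this event, the test label is uniform given the learner's data and the test covariate.

Since $\alpha K$ is an integer, exactly $(1-\alpha)K$ labels have score at most $1-\alpha$, for almost every $W$. Hence $\psi$ has conditional mean zero and conditional variance $v$ on this event. The learner's risk, averaged over $\phi$, is therefore at least $v(1-\ell/d)$. It follows that
$$
\inf_\phi\mathcal G(P_\phi)\le v\ell/d\to0 .\qquad∎
$$
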